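# Ballot Length in Voting Rules That Resist Vote Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Under instant runoff voting (IRV), fixed preferences over $k$ candidates can elect $k-1$ different candidates as the number of ranks allowed on the ballot varies (Tomlinson, Ugander, and Kleinberg 2023). We ask how far this number can be reduced by another deterministic rule that also resists vote splitting, when ballots may be partial. We formalize this resistance by a *coalition criterion*, which strengthens the plurality and mutual majority criteria and which IRV satisfies. If the rule must also satisfy later-no-help, as IRV does, no reduction is possible: there is a single profile on which every such rule has $k-1$ winners. Without later-no-help, the best possible worst case is $\Theta(\sqrt k)$. We then replace the coalition criterion with independence of clones and a strong form of the plurality criterion. On profiles where every candidate is ranked first at least once, the best possible worst case is then $(\sqrt3+o(1))\sqrt k$, and it is attained by a rule that also satisfies later-no-harm.

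## Introduction

A common reason for adopting ranked ballots is vote splitting. Under plurality voting, a group of voters can lose because it fields two similar candidates. IRV reunites their votes by transferring ballots as candidates are eliminated. But a rule can only use the rankings it receives, and many jurisdictions limit the *ballot length*, the number of candidates a voter may rank.

Tomlinson, Ugander, and Kleinberg (2023) showed that this limit can control the outcome of IRV almost completely. With $k$ candidates and fixed preferences, each of the lengths $1,\dots,k-1$ can have a different winner. In fact, any sequence of winners can occur, subject to a simple feasibility condition. They suggested studying ballot length under other ranking-based rules as well.

Some rules avoid the problem. Plurality has the same winner at every length, but only because it ignores the information that would reveal a split vote. Perhaps a better rule could resist vote splitting and still have only a few possible winners. Or perhaps the behavior of IRV is forced by the properties for which it is chosen. Deciding between these possibilities requires bounds that hold for all rules at once.

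**Overview of Results.** We show that the answer depends on which properties of IRV we keep. Our *coalition criterion* says that a candidate $x$ must lose if the voters who put some set of rivals at the top of their ballots outnumber all other voters who list $x$. *Later-no-help* says that a voter cannot make a listed candidate win by listing more candidates below them. We prove that these two properties alone force the whole phenomenon. For every feasible winner sequence, there is one profile on which every rule with both properties produces that sequence.

Without later-no-help, the worst case can be reduced to order $\sqrt k$, and no further. The same order appears when we formalize vote splitting through independence of clones. There we also find the leading constant, assuming a strong form of the plurality criterion and that every candidate has a first-place vote. The table gives the smallest worst-case number of winners across ballot lengths that a rule can achieve. All rules are deterministic, and our lower bounds use partial ballots.

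| Required of the rule | Profiles | Best possible worst case |
|---|---|---|
| Coalition criterion, later-no-help | all | exactly $k-1$ |
| Coalition criterion | all | between $(\sqrt3-o(1))\sqrt k$ and $4\sqrt k+\log_2k+2$ |
| Independence of clones, strong plurality criterion | every candidate has a first-place vote | $(\sqrt3+o(1))\sqrt k$ |
| Independence of clones, plurality criterion | every candidate has a first-place vote | between $\sqrt{2k}-\frac32$ and $\sqrt{3k}$ |

## Related work

The closest work is that of Tomlinson, Ugander, and Kleinberg (2023), whose question and notion of feasibility we adopt. Their results concern IRV alone. Our Theorem 1 borrows the device, from their Theorem 2, of keeping all candidates tied except a leader and a trailer. Our Theorem 2 uses groups of sizes $1,2,3,\dots$, as does their single-peaked construction.

Forced truncation in IRV has also been studied through simulation and election data (Ayadi et al. 2019; Kilgour, Grégoire, and Foley 2020; Dickerson, Martin, and McCune 2023). For other rules, Bentert and Skowron (2020) study how well short ballots approximate the full-ballot outcome, and Stein (2023) compares four rules in simulation. We know of no earlier bound on the number of winners across lengths for an axiomatically defined class of rules.

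The plurality criterion and the two later-no properties are due to Woodall (1994, 1997), and solid coalitions to Dummett (1984). The coalition criterion combines these ideas, and we claim no priority for the criterion itself. Independence of clones is due to Tideman (1987), who showed that IRV satisfies it. Our rules descend through nested sets of candidates, as do Woodall's descending solid coalitions rule and the clone-tree transformation of Berker et al. (2025). Breaking ties by voter in order to preserve independence of clones goes back to Zavist and Tideman (1989).

## Preliminaries

An election has $k\ge3$ candidates and $n$ voters. A *ballot* is a nonempty ordered list of distinct candidates, not necessarily all of them, and a *profile* $P$ gives one ballot per voter. We write $P_h$ for the profile in which each ballot is cut off after $h$ entries. A profile is *supported* if every candidate is first on some ballot.

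A *rule* $R$ selects one winner for every profile, on any set of candidates. Its *truncation winners* on $P$ are the distinct candidates among $R(P_1),\dots,R(P_{k-1})$. Our lower bounds assume neither anonymity nor neutrality. The rules we construct use the names of voters or candidates only to break ties.

A ballot is *solid* for a nonempty set $C$ if its first $|C|$ entries are the members of $C$, in any order. The *support* $s(C)$ is the number of such ballots, and $C$ is a *coalition* if $s(C)>0$. Note that two sets with a common solid ballot are nested. We say that $C$ *blocks* a candidate $x\notin C$ if

$$s(C)>\#\{\text{ballots that list }x\text{ and are not solid for }C\}.$$

A set $K$ is a *clone set* if every ballot either omits all of $K$ or lists all of $K$ consecutively. *Contracting* $K$ replaces it with a single candidate. We use the following axioms.

- **Coalition criterion.** No set blocks the winner.
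- **Strong plurality criterion.** No set of size one blocks the winner.
- **Plurality criterion.** No candidate has more first-place votes than the number of ballots listing the winner.
- **Independence of clones.** Contracting a clone set $K$ preserves a winner outside $K$, and turns a winner inside $K$ into the contracted candidate.
- **Later-no-help.** If $x$ loses, then $x$ still loses after candidates are appended to a ballot listing $x$.
- **Later-no-harm.** If $x$ wins, then $x$ still wins after candidates are appended to a ballot listing $x$.

Each of the first three axioms implies the next one among them. The coalition criterion also implies *mutual majority*: if $s(C)>n/2$, the winner is in $C$.

IRV, with ties broken by a fixed order of the candidates, satisfies the coalition criterion. Suppose the winner $x$ is outside $C$, and consider the round in which the last member of $C$ is eliminated. That member holds every ballot solid for $C$, and $x$ holds at least as many other ballots, so $C$ does not block $x$. IRV also satisfies both later-no properties, since it never reads past $x$ while $x$ remains.

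## Worst-case analysis of ballot truncation

Call a sequence $w_1,\dots,w_{k-1}$ *feasible* if $w_h\in\{h+1,\dots,k\}$ for every $h$. Up to relabeling, these are exactly the winner sequences of IRV (Tomlinson, Ugander, and Kleinberg 2023, Theorem 2). We first show that all of them follow from two axioms.

**Theorem 1.** *For every feasible sequence $w_1,\dots,w_{k-1}$, there is a supported profile $P$ such that every rule satisfying the coalition criterion and later-no-help elects $w_h$ on $P_h$, for all $h$. Taking $w_h=h+1$, every such rule has $k-1$ truncation winners.*

*Proof.* For $1\le i\le k-1$ and $i\le j\le k$, let $\delta_i(j)$ be $0$ if $j=i$, be $2$ if $j=w_i$, and be $1$ otherwise. Set $\delta_0\equiv0$ and $c_i=(2k)^{k-i}$, and define

$$y_{i,j}=c_i+\delta_i(j)-\delta_{i-1}(j)>0.$$

For $i\le k-2$ we have

$$\sum_{j>i}y_{i+1,j}\le(k-1)(c_{i+1}+2)\le c_i-2\le y_{i,i}.$$

The profile has $y_{i,j}$ ballots $(1,\dots,i-1,j)$ for each $j>i$. It also has $y_{i,i}-\sum_{j>i}y_{i+1,j}$ ballots $(1,\dots,i)$ for each $i\le k-1$, where the sum is omitted for $i=k-1$. By downward induction on $i$, exactly $y_{i,j}$ ballots begin with $(1,\dots,i-1,j)$, for every $j\ge i$. In particular, the profile is supported. For $j\ge i$, put

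$$t_i(j)=\sum_{\ell\le i}y_{\ell,j}=c_1+\dots+c_i+\delta_i(j).$$

In $P_h$, a candidate $i<h$ is listed on exactly $t_i(i)$ ballots, and a candidate $j\ge h$ on exactly $t_h(j)$ ballots.

Fix $h$ and let $w=w_h$. Every ballot of $P_h$ listing $w$ has the form $(1,\dots,\ell-1,w)$ with $\ell\le h$. Form a profile $Q$ by extending each of them to

$$(1,\dots,\ell-1,\;w,\;\ell,\dots,h-1).$$

For $i\le h$, let $C_i=\{1,\dots,i-1,w\}$. The extended ballots with $\ell\le i$ are solid for $C_i$, so $s(C_i)\ge t_i(w)$ in $Q$.

Consider a candidate $i<h$. Every ballot to which $i$ was appended has $\ell\le i$ and is solid for $C_i$. Hence at most $t_i(i)<t_i(w)$ other ballots list $i$, and $C_i$ blocks $i$. Next consider $j\ge h$ with $j\ne w$. This candidate is listed on $t_h(j)<t_h(w)$ ballots, so $C_h$ blocks $j$.

The coalition criterion therefore elects $w$ on $Q$. We obtained $Q$ from $P_h$ by extending only ballots that list $w$. By later-no-help, applied one ballot at a time, $w$ also wins on $P_h$. ∎

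The idea is to let the intended winner's voters append the candidates that IRV would have eliminated. This reveals a chain of coalitions that blocks everyone else, and later-no-help says that the extra entries cannot have been the reason for the win. For example, with $k=4$ and smaller constants $c_i$, the construction gives

$$3\times(1,2,4),\quad 6\times(1,3),\quad 5\times(1,4),\quad 16\times(2),\quad 15\times(3),\quad 15\times(4).$$

Every rule covered by the theorem elects $2,3,4$ at lengths $1,2,3$. Since IRV is one of these rules, no sequences other than the feasible ones can be forced, up to relabeling.

The coalition criterion cannot be replaced in Theorem 1 by the plurality and mutual majority criteria. Consider the Bucklin-type rule that finds the shortest length at which someone is listed by a majority and elects the most-listed candidate at that length, reverting to plurality if there is no such length. It satisfies those two criteria and later-no-help, and it has at most two truncation winners.

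### Lower bounds without later-no-help

Vote splitting alone already forces many winners, because groups of different sizes become visible at different ballot lengths.

**Theorem 2.** *Let $m\ge2$ and $k\ge m(m+1)/2$. There is a supported profile with $k$ candidates on which a rule has at least $m$ truncation winners if it satisfies either (a) the coalition criterion, or (b) independence of clones and the plurality criterion. In particular, such a rule has more than $\sqrt{2k}-\frac32$ truncation winners in the worst case.*

*Proof.* Take disjoint lists $B_1,\dots,B_m$ with $|B_j|=j$. Include $2m-j$ copies of each of the $j$ cyclic shifts of $B_j$. Give each remaining candidate one ballot listing only that candidate. The support of $B_j$ is $s_j=j(2m-j)$, which exceeds $1$ and is strictly increasing for $j\le m$.

Consider a length $h\le m$. A member of $B_j$ is listed on $s_j<s_h$ ballots if $j<h$, and on $h(2m-j)<s_h$ ballots if $j>h$. Thus every candidate outside $B_h$ is listed on fewer than $s_h$ ballots.

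In case (a), $B_h$ blocks all of these candidates. In case (b), $B_h$ is a clone set of $P_h$. After contraction it has $s_h$ first-place votes and must win. In both cases, the winner at length $h$ belongs to $B_h$. ∎

We can do better by reusing each group as part of a larger one. The new members of the larger group must have slightly more votes than the old members, so that the old winner cannot win again.

**Theorem 3.** *For each $k$, there is a supported profile with $k$ candidates on which a rule has at least $(\sqrt3-o(1))\sqrt k$ truncation winners if it satisfies either (a) the coalition criterion, or (b) independence of clones and the strong plurality criterion.*

*Proof.* Fix $\beta\in(2,3)$. Let $\varphi(t)=t^\alpha$, where $\alpha=1/\log_2\beta<1$. Then $\varphi$ is strictly concave and $\varphi(\beta t)=2\varphi(t)$. For a positive integer $j$, define

$$\sigma(j)=\lfloor\beta j\rfloor+1,\qquad b_j=\sigma(j)-j,\qquad u_j=\varphi(\sigma(j))-\varphi(j).$$

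The map $\sigma$ is injective, $b_j>j$, and $u_j>\varphi(j)$. We claim that, for all $j$ at least some $J=J(\beta)$,

$$u_j+\varphi(j)\frac{b_j-j}{b_j}<\varphi(b_j).\tag{1}$$

After division by $\varphi(j)$, the two sides tend to $1+\frac{\beta-2}{\beta-1}$ and $\varphi(\beta-1)$. The first is the value at $\beta-1$ of the chord of $\varphi$ over $[1,\beta]$, so strict concavity proves the claim.

*Construction.* For a large integer $M$, let $S=\{J,\dots,M\}\cup\{\sigma(J),\dots,\sigma(M)\}$. The links $j\to\sigma(j)$ for $J\le j\le M$ partition $S$ into increasing chains. For each $t\in S$, we create a block $H_t$ of new candidates, a set $N_t$ of size $t$, and a group of voters. For now, groups have real weights.

- If $t$ starts a chain, then $N_t=H_t$ has $t$ candidates. Its voters have weight $\varphi(t)$ and list $H_t$ first.
- If $t=\sigma(j)$ follows $j$ in a chain, then $H_t$ has $b_j$ candidates and $N_t=N_j\cup H_t$. The voters of $H_t$ have weight $u_j$. They list $H_t$ first and then $N_j$.

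In both cases, the voters go on to list the later blocks of their chain, one block at a time, and then stop. Within each listed segment, all orders are equally represented. The voters of the blocks inside $N_t$ are solid for $N_t$ and have total weight $\varphi(t)$. Each later block of the chain has more than $t$ candidates, so no other voter lists a member of $N_t$ at any length up to $t$.

*Candidates outside $N_h$.* Fix $h\in S$ and $x\notin N_h$. We show that the weight of the ballots listing $x$ in $P_h$ is less than $\varphi(h)$. Let $x\in H_t$. There are three cases.

<u>Case (1)</u> We have $h<t$, and either $t$ starts its chain or its predecessor is at least $h$. Only the voters of $H_t$ list $x$, and $|H_t|>h$. The weight listing $x$ is therefore $h$ times the slope of a chord of $\varphi$. This chord lies over $[0,t]$ or over an interval to the right of $h$, so its slope is less than $\varphi(h)/h$.

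<u>Case (2)</u> The chain of $t$ ends at some $j<h$. The weight listing $x$ is $\varphi(j)<\varphi(h)$.

<u>Case (3)</u> Otherwise, the chain has consecutive elements $j<h<\sigma(j)$ with $x\in N_{\sigma(j)}$. If $x\in N_j$, the weight listing $x$ is

$$\varphi(j)+u_j\frac{\max(0,h-b_j)}{j}.$$

This is convex in $h$ and agrees with $\varphi$ at $j$ and at $\sigma(j)$, so it is less than $\varphi(h)$ in between. If $x\in H_{\sigma(j)}$, the weight is

$$u_j\frac{\min(h,b_j)}{b_j}+\varphi(j)\frac{h-j}{b_j}.$$

This is linear on $[j,b_j]$ and on $[b_j,\sigma(j)]$. It is below $\varphi$ at $j$, since the chord slope $u_j/b_j$ is less than $\varphi(j)/j$. It is below $\varphi$ at $b_j$ by (1), and it equals $\varphi$ at $\sigma(j)$. By concavity, it is less than $\varphi(h)$.

*The winner at length $h$.* The set $N_h$ blocks every candidate outside it. If $h$ follows $j$ in a chain, then $H_h$ also blocks every member of $N_j$, because $u_j>\varphi(j)$. In case (a), the winner thus lies in $H_h$.

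In case (b), both $N_h$ and $H_h$ are clone sets of $P_h$. Contracting $N_h$ and applying the plurality criterion shows that the winner is in $N_h$. If $h$ follows $j$, contracting $H_h$ and applying the strong plurality criterion shows that the winner is not in $N_j$. So again the winner lies in $H_h$. The blocks are disjoint, which gives $|S|$ truncation winners.

*Counting.* We used finitely many strict inequalities between the weights. They remain true for nearby rational weights, which we scale to large integers. With $\beta$ fixed, $|S|=(2-1/\beta)M+O(1)$. Each chain ends at an element greater than $M$, so the number of candidates is

$$\sum_{j\le M,\ \sigma(j)>M}\sigma(j)=\tfrac12(\beta-1/\beta)M^2+O(M).$$

Choose the largest $M$ for which this is at most $k$, and give each remaining candidate one ballot listing only that candidate. For large $k$, every length in $S$ is less than $k$, and

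$$\frac{|S|^2}{k}\longrightarrow\frac{2(2-1/\beta)^2}{\beta-1/\beta}.$$

The right side tends to $3$ as $\beta$ decreases to $2$. ∎

### A rule satisfying the coalition criterion

Both of our upper bounds use the following procedure. Let $\mathcal F$ be a family of coalitions that includes every singleton with positive support. Order $\mathcal F$ by decreasing support, breaking ties in some way. The *descent* starts at the first set of $\mathcal F$ and repeatedly moves to the first set of $\mathcal F$ properly contained in the current one. It ends at a single candidate, since every coalition contains the first choice of one of its solid ballots.

**Lemma 1.** *No member of $\mathcal F$ blocks the candidate at which the descent ends.*

*Proof.* Suppose it ends at $x$, and take $D\in\mathcal F$ with $x\notin D$. Let $C$ be the first set on the descent that does not contain $D$. Either $C$ is the starting set, or the previous set properly contains $D$. In both cases $s(C)\ge s(D)$. Since $x\in C\setminus D$, the sets $C$ and $D$ are not nested, so they have no common solid ballot. Thus at least $s(D)$ ballots list $x$ and are not solid for $D$. ∎

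**Theorem 4.** *There is a rule satisfying the coalition criterion that has fewer than $4\sqrt k+\log_2k+2$ truncation winners on every profile.*

*Proof.* For a profile $Q$, let $\theta(Q)$ be the largest support of any set, and let $q$ be the least power of two that is at least $\theta(Q)$. The rule has two clauses.

1. If some candidate is listed on at least $2q$ ballots, take the least $g$ for which this is true in $Q_g$. Elect the most-listed candidate in $Q_g$, breaking ties by a fixed order.
2. Otherwise, run the descent on all coalitions. Break ties in favor of smaller sets, and then by a fixed order.

Under the first clause, for any set $D$, at least $2q-s(D)\ge s(D)$ ballots list the winner and are not solid for $D$. Under the second, Lemma 1 applies. So the rule satisfies the coalition criterion.

Now fix $P$. When the first clause applies to $P_h$, the winner depends on $h$ only through $q$. Since $n/k\le\theta(P_h)\le n$, this clause produces at most $\log_2k+2$ winners.

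Suppose the second clause produces $m\ge2$ distinct winners $x_1,\dots,x_m$, first doing so at lengths $h_1<\dots<h_m$. Put $\theta_i=\theta(P_{h_i})$. The coalitions of $P_h$ are the coalitions of $P$ of size at most $h$, with the same supports. Hence the descent from a given set does not depend on $h$. A new winner requires a new starting set, and our tie-breaking requires that set to have larger support. So $\theta_1<\dots<\theta_m$.

Let $a=\lfloor m/2\rfloor$. For $i>a$, let $M_i$ be the last set with support greater than $\theta_a$ on the descent at length $h_i$. Then $|M_i|>h_a\ge a$, and no proper subset of $M_i$ has support greater than $\theta_a$. The sets $M_i$ are distinct, because their descents end at different candidates. Thus no two are nested, and no two share a solid ballot.

It follows that more than $(m-a)\theta_a$ ballots of $P_{h_a}$ have at least $a$ entries. But the second clause applies at $h_a$, so each candidate is listed on fewer than $4\theta_a$ ballots of $P_{h_a}$. Counting entries gives $(m-a)a<4k$. That is, $\lfloor m^2/4\rfloor<4k$, and so $m<4\sqrt k$. ∎

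Intuitively, many future winners require many separate groups of voters with long ballots. Either those ballots list mostly different candidates, which limits the number of groups, or some candidate is listed so widely that they can safely be elected over a range of lengths.

### A rule that is independent of clones

We now match the constant in Theorem 3(b). In a supported profile, call a nonempty set $C$ a *party* if every ballot whose first choice is in $C$ is solid for $C$. Every singleton and every clone set is a party. Two parties that share a candidate share a solid ballot, so any two parties are nested or disjoint.

To break ties, give voter $v\in\{1,\dots,n\}$ weight $1+2^{-v}$. The *weight* of a party is the total weight of its solid ballots. Distinct parties have distinct weights, and a party with larger support is heavier.

The *party rule* first deletes all candidates with no first-place vote, giving the *reduced* profile. It then runs the descent on the parties of that profile, ordered by decreasing weight. Each step goes to a maximal proper subparty. The descent from a party therefore visits every subparty that contains its final candidate.

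**Theorem 5.** *The party rule satisfies the strong plurality criterion, independence of clones, and later-no-harm on all profiles.*

*Proof.* The strong plurality criterion follows from Lemma 1, because all singletons of the reduced profile are parties and a deleted candidate blocks no one.

For independence of clones, let $K$ be a clone set. If no member of $K$ has a first-place vote, contracting $K$ does not change the reduced profile. Otherwise the remaining members of $K$ form a clone set of the reduced profile, so we may assume the profile is supported. Then $K$ is a party. Contraction gives a bijection from the parties not properly contained in $K$ to the parties of the contracted profile, preserving weights and inclusion. The descent cannot enter a proper subset of $K$ without first visiting the heavier party $K$. So the two descents correspond until they either end outside $K$ or reach $K$ and its contraction.

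For later-no-harm, let $x$ be the winner and $T$ the heaviest party. Append one candidate to a ballot $v$ that lists $x$, and work in the reduced profile. All old parties remain parties, with the same weights. The only possible new party is the set $C$ of all candidates now listed by $v$. If $C$ is a new party, it shares $x$ with $T$, so the two are nested. If $C\subseteq T$, then $v$ was already solid for $T$, which is impossible because $v$ had only $|C|-1$ entries. Hence $T\subsetneq C$. The new descent starts at $C$, moves to $T$, and ends at $x$. ∎

**Theorem 6.** *The party rule has fewer than $\sqrt{3k}$ truncation winners on every supported profile. More generally, it has fewer than $\sqrt{3k}+z$ if exactly $z$ candidates have no first-place vote.*

*Proof.* We work with the parties of the reduction of $P$. Call one *visible* at $h$ if it is also a party of the reduction of $P_h$. A visible party stays visible as $h$ grows, and all its subparties are visible. Every party of size at most $h-z$ is visible at $h$. The winner at length $h$ is the end of the descent from the heaviest visible party.

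Let $x_1,\dots,x_m$ be the truncation winners in order of first appearance, and assume $m>z$. Let $T_i$ be the heaviest visible party when $x_i$ first wins. The weights of $T_1,\dots,T_m$ strictly increase. Since $x_j$ first wins at a length of at least $j$,

$$\text{every party heavier than }T_j\text{ has at least }j+1-z\text{ members.}\tag{2}$$

In particular, $|T_i|\ge i-z$.

Fix $a$ with $z\le a<m$, and call $x_{a+1},\dots,x_m$ the *late* winners. For $i>a$, let $Z_i$ be the largest set on the descent from $T_i$ that contains no late winner other than $x_i$. No two of these parties are nested, so they are pairwise disjoint. We bound their sizes in two cases.

<u>Case (1)</u> If $Z_i=T_i$, then $|Z_i|\ge i-z$.

<u>Case (2)</u> Otherwise, let $Y_i$ be the set just before $Z_i$ on the descent. Then $Y_i\setminus Z_i$ contains a late winner. Let $j=j(i)$ be the largest index of such a winner. The parties $T_j$ and $Y_i$ share $x_j$, so they are nested. If $Y_i\subseteq T_j$, the descent from $T_j$ would visit $Y_i$ and end at $x_i$, which is false. Thus $T_j\subsetneq Y_i\subseteq T_i$, and so $j<i$. Moreover, $Z_i$ is the heaviest proper subparty of $Y_i$ and differs from $T_j$. By (2), $|Z_i|\ge j(i)+1-z$.

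The indices $j(i)$ in Case (2) are distinct. Suppose $j(i)=j(i')=j$ with $i\ne i'$. The parties $Y_i$ and $Y_{i'}$ share $x_j$ and have different descents, so we may assume $Y_i\subsetneq Y_{i'}$. Now $Z_{i'}$ is a maximal proper subparty of $Y_{i'}$ and does not contain $x_j$, so it is disjoint from $Y_i$. Hence $x_i\in Y_{i'}\setminus Z_{i'}$. Since $i>j$, this contradicts the choice of $j(i')$.

The $r=m-a$ sizes $|Z_i|$ are therefore bounded below by separate entries of the two lists

$$a-z+1,\ a-z+2,\ \dots\qquad\text{and}\qquad a-z+2,\ a-z+3,\ \dots$$

Write $\mu=m-z$. Summing the $r$ smallest entries gives

$$k\ \ge\ \sum_{t=1}^r\bigl(a-z+1+\lfloor t/2\rfloor\bigr)\ =\ r(\mu+1-r)+\lfloor r^2/4\rfloor.$$

This holds for every $r$ from $1$ to $\mu$. Choose $r$ to be the integer nearest $2(\mu+1)/3$, which lies in that range and is within $1/3$ of $2(\mu+1)/3$. Then

$$k\ \ge\ \frac{(\mu+1)^2}{3}-\frac34\Bigl(r-\frac{2(\mu+1)}{3}\Bigr)^2-\frac14\ \ge\ \frac{(\mu+1)^2-1}{3}\ >\ \frac{\mu^2}{3}.$$

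Thus $m-z<\sqrt{3k}$. ∎

Theorems 3, 5, and 6 together determine the asymptotic optimum.

**Corollary 1.** *Among rules satisfying independence of clones and the strong plurality criterion, the smallest possible worst-case number of truncation winners on supported profiles with $k$ candidates is $(\sqrt3+o(1))\sqrt k$. The same holds if later-no-harm is also required.*

## Discussion

The $k-1$ truncation winners of IRV do not depend on the details of its elimination procedure. They follow from the coalition criterion together with later-no-help. A designer who gives up later-no-help can guarantee $O(\sqrt k)$ winners, but a number of this order remains unavoidable under either of our formalizations of vote splitting.

The two rules we construct show that the lower bounds are tight in the senses stated, and we do not propose them for practical use. In particular, one dissenting ballot can dissolve a party, so on realistic profiles the party rule will usually agree with plurality. Our results also concern only the worst case. Theorems 1 and 3 use very large electorates, whereas Theorem 2 needs only $O(k^{3/2})$ voters.

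Several questions remain open. First, our upper bound for clone-independent rules weakens when many candidates have no first-place vote. Can such a rule, satisfying the plurality criterion, have $O(\sqrt k)$ truncation winners on all profiles? Second, can a single rule satisfy both the coalition criterion and independence of clones with $o(k)$ truncation winners? Third, what is the leading constant for the coalition criterion alone? Finally, our lower bounds use voters who stop ranking voluntarily, and we do not know whether they persist when every voter has a full ranking.

## References

Ayadi, M.; Ben Amor, N.; Lang, J.; and Peters, D. 2019. Single transferable vote: Incomplete knowledge and communication issues. In *AAMAS*.

Bentert, M.; and Skowron, P. 2020. Comparing election methods where each voter ranks only few candidates. In *AAAI*.

Berker, R. E.; Casacuberta, S.; Robinson, I.; Ong, C.; Conitzer, V.; and Elkind, E. 2025. From independence of clones to composition consistency: A hierarchy of barriers to strategic nomination. arXiv:2502.16973.

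Dickerson, M.; Martin, E.; and McCune, D. 2023. An empirical analysis of the effect of ballot truncation on ranked-choice electoral outcomes. arXiv:2306.05966.

Dummett, M. 1984. *Voting Procedures*. Oxford University Press.

Kilgour, D. M.; Grégoire, J.-C.; and Foley, A. M. 2020. The prevalence and consequences of ballot truncation in ranked-choice elections. *Public Choice*, 184: 197–218.

Stein, J. 2023. Partially informed elections: Analyzing the impact of forced ballot truncation on Bucklin, Coombs, plurality with runoff, and Schulze. arXiv:2311.06265.

Tideman, T. N. 1987. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 4: 185–206.

Tomlinson, K.; Ugander, J.; and Kleinberg, J. 2023. Ballot length in instant runoff voting. In *AAAI*. Extended version, arXiv:2207.08958.

Woodall, D. R. 1994. Properties of preferential election rules. *Voting Matters*, 3: 8–15.

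Woodall, D. R. 1997. Monotonicity of single-seat preferential election rules. *Discrete Applied Mathematics*, 77: 81–98.

Zavist, T. M.; and Tideman, T. N. 1989. Complete independence of clones in the ranked pairs rule. *Social Choice and Welfare*, 6: 167–173.
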